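# Multi Class Learning with Individual Sparsity: The Price of Features and Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi class models use many features and many classes. For linear models of bounded $\ell_{1,2}$ norm with $c$ classes and $d$ features, Vatashsky and Crammer bounded the generalization gap on $n$ examples by a term of order $\sqrt{c\ln d/n}$. We determine how this rate depends on the cost function. Let $\ln^2 d\le c\le d$ and let $n$ be large. For costs that are Lipschitz in $\ell_p$, with $p\ge2$ fixed, the rate is $c^{1/p}(\ln d)^{1-1/p}/\sqrt n$, up to a factor of order at most $\sqrt{\ln\ln d}$. For $p=\infty$ its exact order is $\ln d\,\sqrt{\ln c/n}$. The lower bounds hold for every learning algorithm, so the exponent of $\ln d$ must depend on $p$. For clipped convex costs the exponent returns to $1/2$, and we find the exact order of the gap for every $p$.

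## 1 Introduction

Regularization lets a learner use many more features than examples. For a single linear predictor, a bound on the $\ell_1$ norm of the weights gives a generalization gap of order $\sqrt{\ln d/n}$ for every Lipschitz cost.

A multi class model is a matrix with one column per class, and there are several ways to extend the $\ell_1$ norm to it. Vatashsky and Crammer [2013] take the $\ell_1$ norm of each column and then the Euclidean norm of the results, so that each class selects its own features. Their main theorem (Theorem 4 there) bounds the gap of models of norm at most $M$ by a term of order $MX_\infty^{UB}\sqrt{c\ln(2d)/n}$, where $X_\infty^{UB}$ bounds the inputs in $\ell_\infty$.

That analysis measures the cost by its Euclidean Lipschitz constant. Common multi class costs are Lipschitz even in $\ell_\infty$, and one might hope to use this to remove $\sqrt c$ while keeping $\sqrt{\ln d}$. We show that this is impossible for general Lipschitz costs. Different classes can fit the sample at different resolutions, and a cost can add up their contributions. For convex costs it is possible.

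In this work we bound the gap by $\kappa M\sqrt{\ln(ed)/n}$ for inputs of unit size, for all $n$, $c$ and $d$. The table gives the order of $\kappa$ when $J^2\le c\le d$ and $n\ge(c\ln(ed))^2$, where $J=2+\ln\min\{n,cd\}$.

| Cost | Earlier upper bound | Our upper bound | Our lower bound |
|---|---|---|---|
| $\ell_\infty$-Lipschitz | $\min\{\sqrt c,\ \ln^{3/2}(nc)\}$ | $\sqrt{J\ln c}$ | the same |
| $\ell_p$-Lipschitz, $p$ fixed | $\min\{\sqrt c,\ c^{1/p}\ln^{3/2}(nc)\}$ | $c^{1/p}(J\ln J)^{\frac12-\frac1p}$ | $c^{1/p}J^{\frac12-\frac1p}$ |
| clipped convex, any $p\ge2$ | as above | $c^{1/p}\sqrt{\min\{p,\ln c\}}$ | the same |

Our bounds also replace $X_\infty^{UB}$ by the root mean square of $\|X\|_\infty$. The factor $(\ln J)^{1/2-1/p}$ in the second row remains open.

**Related work:** The $\ell_{1,2}$ penalty is also known as the exclusive lasso [Zhou *et al.*, 2010]. Strong convexity of mixed norms was used for learning bounds by Kakade *et al.* [2012]. Vector contraction [Maurer, 2016] gives $\kappa=\sqrt c$ for every cost that is Lipschitz in $\ell_2$. The closest work is the covering number bound of Lei *et al.* [2019] for $\ell_\infty$-Lipschitz costs; see also [Foster and Rakhlin, 2019]. Specialized to our class it gives $\kappa=\ln^{3/2}(nc)$, and comparison of norms gives the rest of the earlier bounds in the table.

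Several ideas in our proofs have precedents. Decompositions of a measure into concentrated pieces at low entropy cost appear in [Austin, 2018; Eldan, 2020]. Uniform convexity is used to sharpen chaining in [Talagrand, 2014; van Handel, 2018]. Comparison of processes at a prescribed law of the index, and its dual form, are developed in [Liu, 2025; van Handel, 2025]. Lemma 7 is in the spirit of Dorronsoro [1985]. Costs that decode bits from well separated vectors were used for lower bounds by Feldman [2016] and by Magen and Shamir [2023].

**Notation:** For $W\in\mathbb R^{d\times c}$ with columns $w_s$, we write the norm $\ell_{1,2;2}$ and its dual as

$$\|W\|=\Big(\sum_s\|w_s\|_1^2\Big)^{1/2},\qquad \|W\|_*=\Big(\sum_s\|w_s\|_\infty^2\Big)^{1/2}.$$

The unit ball of $\|\cdot\|$ is $\mathcal B$. Note that $\|xv^\top\|_*=\|x\|_\infty\|v\|_2$ and $\|W^\top x\|_2\le\|W\|\|x\|_\infty$. The letter $C$ and the symbols $\lesssim,\gtrsim,\asymp$ refer to absolute constants, and $H$ is Shannon entropy in nats.

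A random vector $a\in\mathbb R^c$ is *$\sigma$-subgaussian* if $\mathbb Ee^{\langle v,a\rangle}\le e^{\sigma^2\|v\|_2^2/2}$ for all $v$. It then has mean zero. For every matrix $B$, every $r\ge2$ and every event $A$ it satisfies the standard bounds

$$\mathbb E\|Ba\|_2^2\le\sigma^2\operatorname{tr}B^\top B,\qquad \mathbb E\|a\|_r^2\lesssim\sigma^2rc^{2/r},\qquad \|\mathbb E[a\mid A]\|_2^2\le2\sigma^2\ln\frac1{\mathbb P(A)}.\tag{1}$$

## 2 Multi Class Costs

Let $(X_i,Y_i)_{i=1}^n$ be independent copies of $(X,Y)\in\mathbb R^d\times\mathcal Y$, with empirical mean $\hat{\mathbb E}_n$. A cost is a measurable function $\phi:\mathcal Y\times\mathbb R^c\to[0,1]$. Its *gap* is

$$\sup_{\|W\|\le M}\big(\mathbb E\phi(Y,W^\top X)-\hat{\mathbb E}_n\phi(Y,W^\top X)\big).$$

**Definition 1** *Let $2\le p\le\infty$. A cost is $(p,\Lambda)$-Lipschitz if every $\phi(y,\cdot)$ is $\Lambda$-Lipschitz in $\ell_p$. It is $(p,\Lambda)$-clipped convex if $\phi=\chi\circ\psi$, where $\chi:\mathbb R\to[0,1]$ is $1$-Lipschitz and every $\psi(y,\cdot)$ is convex and $\Lambda$-Lipschitz in $\ell_p$.*

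After clipping, the multi class hinge loss is $(\infty,2)$-clipped convex. So is the multi class log loss, for every value of its curvature parameter.

Vatashsky and Crammer state their theorem for labels in $\{-1,1\}^c$ and the average $\phi_{\rm avg}$ of the $c$ clipped hinges $\min\{1,(1-y_sa_s)_+\}$. For this separable cost, scalar contraction already gives $\kappa=1/\sqrt c$, and we claim nothing new about its gap. However, $\phi_{\rm avg}$ dominates only $1/c$ times the classification error, so even this argument leaves a factor $\sqrt c$ in the error bound. The maximum $\phi_{\max}\le c\,\phi_{\rm avg}$ of the same hinges dominates the error itself, and it is $(\infty,1)$-clipped convex.

Throughout we use

$$D=\ln(ed),\qquad J=2+\ln\min\{n,cd\},\qquad \bar p=\min\{p,\,2+\ln c\},\qquad \Gamma=c^{1/p}\sqrt{\bar p}.$$

Note that $\|a\|_p\le\|a\|_{\bar p}$ and $c^{1/\bar p}\le e\,c^{1/p}$.

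## 3 Analysis

We treat the model that best fits random signs as a random matrix, and reveal it in stages. First we choose the stages so that the unrevealed part is subgaussian. Next we bound the complexity of any cost in terms of its behavior at each stage. We then estimate this behavior for convex costs and prove the main theorem.

### 3.1 Subgaussian partitions

The first lemma is standard.

**Lemma 1** *There is a differentiable function $\Psi$, with $0\le\Psi\le2eD$ on $\mathcal B$, such that*

$$\Psi(V')\ge\Psi(V)+\langle\nabla\Psi(V),V'-V\rangle+\|V'-V\|^2.\tag{2}$$

*Also, matrix martingale differences $Z_k$ satisfy $\mathbb E\|\sum_kZ_k\|_*^2\le2eD\sum_k\mathbb E\|Z_k\|_*^2$.*

**Proof:** Let $r'=2D$ and let $r$ be its conjugate exponent. The function $\frac12\|\cdot\|_r^2$ is $(r-1)$-strongly convex in $\ell_r$, and $\frac12\|\cdot\|_{r'}^2$ is $(r'-1)$-smooth in $\ell_{r'}$ [Ball *et al.*, 1994; Kakade *et al.*, 2012]. Moreover $d^{1/r'}\le\sqrt e$. Take $\Psi(W)=2eD\sum_s\|w_s\|_r^2$. For the second claim, apply smoothness to each column, one increment at a time. The linear terms have mean zero. ■

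**Lemma 2** *Let $V$ be a random vector on a finite probability space, and let $\Psi$ satisfy Eq. (2) for some norm. Suppose that $\mathcal P$ maximizes*

$$\mathbb E\Psi(\mathbb E[V\mid\mathcal P])-\epsilon^2H(\mathcal P)$$

*among the refinements of a given partition. Then, conditionally on any cell of $\mathcal P$, the variable $\langle z,V-\mathbb E[V\mid\mathcal P]\rangle$ is $C\epsilon$-subgaussian for every $z$ of dual norm at most one.*

**Proof:** Split a cell $P$ along an event $A\subset P$ of conditional probability $\pi>0$. By Eq. (2), the first term grows by at least $\mathbb P(P)\,\pi\,\|\mathbb E[V\mid A]-\mathbb E[V\mid P]\|^2$. The entropy grows by at most $\mathbb P(P)\,\pi\ln(e/\pi)$. Maximality therefore gives

$$\|\mathbb E[V\mid A]-\mathbb E[V\mid P]\|^2\le\epsilon^2\ln(e/\pi).$$

Taking for $A$ the event that the variable is at least $t>0$, we get $\pi\le e^{1-t^2/\epsilon^2}$. The same holds for $-z$. A centered variable with these tails is $C\epsilon$-subgaussian. ■

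In the rest of Sections 3.1–3.3, $W$ is a random matrix with finite support $\Omega\subset\mathcal B$, and $N\ge2$ is an integer with $H(W)\le4^N$. We identify functions of $W$ with functions on $\Omega$.

**Lemma 3** *There are successively finer partitions $\mathcal P_0,\dots,\mathcal P_N$ of $\Omega$, the first trivial and the last into singletons, with the following properties. Write $\mathbb E_j=\mathbb E[\,\cdot\mid\mathcal P_j]$, $W_j=\mathbb E_jW$ and $H_j=H(\mathcal P_j)$. Then*

$$\sum_{j=0}^N4^{-j}H_j\lesssim D,\tag{3}$$

*and for $\|x\|_\infty\le1$ the vector $(W-W_j)^\top x$ is $C2^{-j}$-subgaussian conditionally on $\mathcal P_j$.*

**Proof:** For $0<j<N$, obtain $\mathcal P_j$ from $\mathcal P_{j-1}$ by Lemma 2, with $\epsilon=2^{-j}$ and $\Psi$ from Lemma 1. Taking $z=xv^\top$ gives the subgaussian property. For $j=0$ this property follows from boundedness, and for $j=N$ it is trivial.

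Comparing $\mathcal P_j$ with the candidate $\mathcal P_{j-1}$ gives

$$4^{-j}(H_j-H_{j-1})\le\mathbb E\Psi(W_j)-\mathbb E\Psi(W_{j-1}).$$

The right side telescopes, so $\sum_{j<N}4^{-j}H_j\le\frac43\cdot2eD$. Finally, $4^{-N}H_N\le1$. ■

### 3.2 Gaussian comparison

We use three known facts.

* **Sudakov–Fernique with offsets** [Chatterjee, 2005]. Let $G,G'$ be centered Gaussian processes on $\Omega$ with $\mathbb E(G_V-G_{V'})^2\le\mathbb E(G'_V-G'_{V'})^2$ for all $V,V'$. Then $\mathbb E\max_V(G_V-m_V)\le\mathbb E\max_V(G'_V-m_V)$ for every $m\in\mathbb R^\Omega$.
* **Kantorovich duality.** The supremum of $\mathbb EG_W$ over couplings of $G$ and $W$ equals $\inf_m\{\mathbb E\max_V(G_V-m_V)+\mathbb Em_W\}$.
* **Gaussian transport** [Talagrand, 1996]. Let a law have relative entropy $h<\infty$ with respect to the standard Gaussian law. Its Knothe map to the Gaussian law has mean squared displacement at most $2h$.

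**Lemma 4** *Let $\|x_i\|_\infty\le1$ and $F_i:\Omega\to\mathbb R$ for $i\le n$. For $0\le j<N$, let $\rho_{j,i}:\Omega\to\mathbb R$, and let $A_{j,i}$ be $\mathcal P_j$-measurable $c\times c$ matrices with $0\preceq A_{0,i}\preceq A_{1,i}\preceq\cdots$. Suppose that whenever $V,V'$ lie in the same cell of $\mathcal P_j$,*

$$|F_i(V)-F_i(V')|\le\|A_{j,i}^{1/2}(V-V')^\top x_i\|_2+|\rho_{j,i}(V)|+|\rho_{j,i}(V')|.\tag{4}$$

*Then, for any coupling of $W$ with a standard Gaussian vector $\xi\in\mathbb R^n$,*

$$\mathbb E\sum_i\xi_iF_i(W)\lesssim\sqrt D\,\Sigma,\qquad \Sigma^2=\sum_i\Big(\mathbb E\operatorname{tr}A_{N-1,i}+\sum_{j<N}4^j\,\mathbb E\rho_{j,i}^2\Big).$$

**Proof:** Set $A_{-1,i}=0$, $B_{j,i}=(A_{j,i}-A_{j-1,i})^{1/2}$ and $t_j=(\sum_i\rho_{j,i}^2)^{1/2}$. Take independent standard Gaussian vectors $\gamma_{j,i}\in\mathbb R^c$ and scalars $\eta_{j,P}$, $P\in\mathcal P_{j+1}$. Writing $\mathcal P_{j+1}(V)$ for the cell of $V$, define

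$$G_V=\sum_{j,i}\big\langle\gamma_{j,i},\,B_{j,i}(V)\,(V-W_j(V))^\top x_i\big\rangle+\sum_jt_j(V)\,\eta_{j,\mathcal P_{j+1}(V)}.\tag{5}$$

For $V\ne V'$, let $j$ be the last level at which they share a cell. Keep only levels $0,\dots,j$ of the first sum and level $j$ of the second. By independence and Eq. (4),

$$\mathbb E(G_V-G_{V'})^2\ge\sum_i\|A_{j,i}^{1/2}(V-V')^\top x_i\|_2^2+t_j(V)^2+t_j(V')^2\ge\frac13\sum_i(F_i(V)-F_i(V'))^2.$$

By the first two facts, it suffices to prove $\mathbb EG_W\lesssim\sqrt D\,\Sigma$ for every coupling of $W$ with $(\gamma,\eta)$.

*The second sum in Eq. (5).* Let $\eta_j=\eta_{j,\mathcal P_{j+1}(W)}$. Jensen's inequality gives

$$\exp\big(\mathbb E\eta_j^2/4-H_{j+1}\big)\le\sum_{P\in\mathcal P_{j+1}}\mathbb P(P)\,\mathbb Ee^{\eta_{j,P}^2/4}=\sqrt2.$$

Hence $\mathbb E\eta_j^2\le4H_{j+1}+2$. By Cauchy–Schwarz and Eq. (3), $\sum_j\mathbb Et_j\eta_j\lesssim\sqrt D\,\Sigma$.

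*The first sum.* Let $\gamma_j=(\gamma_{j,i})_i$, and let $\mathcal G_j$ be generated by $\mathcal P_j(W)$ and $\gamma_0,\dots,\gamma_{j-1}$. The vectors $\gamma_j$ are independent. Thus the mean relative entropy of the law of $\gamma_j$ given $\mathcal G_j$, with respect to the Gaussian law, is the conditional mutual information

$$I\big(\gamma_j;\mathcal P_j(W)\mid\gamma_0,\dots,\gamma_{j-1}\big)\le H_j.$$

Applying Gaussian transport conditionally, we obtain a $\mathcal G_{j+1}$-measurable vector $\gamma'_j$ that is standard Gaussian given $\mathcal G_j$ and satisfies $\mathbb E\|\gamma_j-\gamma_j'\|_2^2\le2H_j$. By Lemma 3 and Eq. (1), replacing $\gamma$ by $\gamma'$ changes the expectation of the first sum by at most

$$C\sum_j2^{-j}\sqrt{H_j}\,\Big(\sum_i\mathbb E\operatorname{tr}B_{j,i}^2\Big)^{1/2}\lesssim\sqrt D\,\Sigma.$$

After the replacement, the terms containing $W_j$ have mean zero. What remains is $\mathbb E\langle\sum_{j,i}Z_{j,i},W\rangle$, where $Z_{j,i}=x_i(B_{j,i}\gamma'_{j,i})^\top$. In lexicographic order the $Z_{j,i}$ are martingale differences, and $\mathbb E\|Z_{j,i}\|_*^2\le\mathbb E\operatorname{tr}B_{j,i}^2$. Since $\|W\|\le1$, Lemma 1 bounds the remaining term by $\sqrt{2eD}\,\Sigma$. ■

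### 3.3 Linearization of convex costs

Fix $x$ with $\|x\|_\infty\le1$, and a convex $\psi:\mathbb R^c\to\mathbb R$ that is $1$-Lipschitz in $\ell_p$. Let $u=W^\top x$, and choose a subgradient $g$ of $\psi$ at $u$ as a function of $W$. Put $u_j=\mathbb E_ju$ and $g_j=\mathbb E_jg$. The vector $g$ lies in the unit ball of the dual of $\ell_p$, so $\|g\|_2\le1$ and

$$\sum_j\mathbb E\|g_{j+1}-g_j\|_2^2\le1.\tag{6}$$

We use the following form of the majorizing measure theorem [Talagrand, 2014, Chapter 2]. Let $U\subset\mathbb R^c$ be finite, and let $w=\mathbb E\max_{v\in U}|\langle v,\gamma\rangle|$ for a standard Gaussian $\gamma$. Then $U\subset\operatorname{conv}\{0,v_1,v_2,\dots\}$ for some vectors with $\|v_k\|_2\le Cw/\sqrt{\ln(k+1)}$.

Apply this to the set of values of $g$, for which $w\le\mathbb E\|\gamma\|_{\bar p}\lesssim\Gamma$. Write $|a|_v=\sup_k|\langle v_k,a\rangle|$. Then $|\langle g_j,a\rangle|\le|a|_v$ for all $j$ and $a$. A union bound over $k$ gives

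$$\mathbb E|a|_v^4\lesssim\sigma^4\Gamma^4\quad\text{for every $\sigma$-subgaussian }a.\tag{7}$$

We also use the elementary inequality

$$\pi\ln(e/\pi)\le\pi\ln(1/\tau)+\tau\qquad(\pi\ge0,\ \tau>0).\tag{8}$$

**Lemma 5** *There are $\mathcal P_j$-measurable matrices $A_j\succeq g_jg_j^\top$, increasing in $j$, with $\mathbb E\operatorname{tr}A_{N-1}\lesssim\Gamma^2$.*

**Proof:** Write $g=\sum_k\mu_kv_k$, where the $\mu_k\ge0$ are functions of $W$ with sum at most one. Set

$$A_j=\sum_k\Big(\max_{l\le j}\mathbb E_l\mu_k\Big)v_kv_k^\top.$$

Cauchy–Schwarz gives $A_j\succeq g_jg_j^\top$. Let $\pi_k=\mathbb E\mu_k$. Integrating Doob's inequality over $[0,1]$ and applying Eq. (8), we get

$$\mathbb E\max_l\mathbb E_l\mu_k\le\pi_k\ln(e/\pi_k)\le2\pi_k\ln(k+1)+(k+1)^{-2}.$$

Multiply by $\|v_k\|_2^2\lesssim\Gamma^2/\ln(k+1)$ and sum over $k$. ■

Bounding the terms of the next sum one at a time would give $N\Gamma^2$. The lemma shows that $\Gamma^2$ is paid only once.

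**Lemma 6** *Let $b_j=\langle g_{j+1}-g_j,\,u_{j+1}-u_j\rangle$. Then $\sum_{j<N}4^j\,\mathbb Eb_j^2\lesssim\Gamma^2+\ln N$.*

**Proof:** Put $\zeta_j=2^j(u_{j+1}-u_j)$ and $\theta_j=2^jb_j/\Gamma$. By Lemma 3 and Jensen's inequality, $\zeta_j$ is $\sigma$-subgaussian given $\mathcal P_j$, for an absolute constant $\sigma$. Eq. (7) gives $\mathbb E\theta_j^4\lesssim1$.

Let $\alpha_j=\operatorname{sign}(\theta_j)2^{\lfloor\log_2|\theta_j|\rfloor}$ if $1/N\le|\theta_j|\le N$, and let $\alpha_j=0$ otherwise. Then $\alpha_j^2\le\alpha_j\theta_j$ and $\mathbb E\theta_j^2\le4\mathbb E\alpha_j^2+C/N^2$. It therefore suffices to show that $S=\sum_j\mathbb E\alpha_j^2$ satisfies $S\lesssim1+\Gamma^{-2}\ln N$. We start from

$$\Gamma S\le\sum_j\mathbb E\,\alpha_j\langle g_{j+1}-g_j,\zeta_j\rangle.\tag{9}$$

*Splitting $\zeta_j$.* Consider an event $E=P\cap\{\alpha_j=a\}$ with $P\in\mathcal P_j$ and $\pi_a=\mathbb P(E\mid P)>0$. Apply Lemma 2 to $\zeta_j$ under the law conditioned on $E$, with $\Psi=\|\cdot\|_2^2$ and $\epsilon=2\sigma$. The points of the probability space are the cells of $\mathcal P_{j+1}$ inside $E$. Let $\mathcal Q$ be the resulting partition of $E$, let $h$ be its entropy under this law, and let $\bar\zeta_j=\mathbb E[\zeta_j\mid\mathcal Q]$. Comparison with the trivial partition, and the last bound in Eq. (1), give

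$$4\sigma^2h\le\mathbb E\big[\|\bar\zeta_j\|_2^2\mid E\big]\le2\sigma^2\big(h+\ln(1/\pi_a)\big).$$

Hence the middle term is at most $4\sigma^2\ln(1/\pi_a)$.

Doing this on every $E$ defines a partition $\mathcal Q_j$ between $\mathcal P_j$ and $\mathcal P_{j+1}$. The variable $\alpha_j$ is $\mathcal Q_j$-measurable, and $\zeta'_j=\zeta_j-\bar\zeta_j$ is $C$-subgaussian given $\mathcal Q_j$.

*The part $\bar\zeta_j$.* The squares of the possible values of $\alpha_j$ sum to at most $3N^2$. Eq. (8) with $\tau=N^{-3}$ gives

$$\mathbb E\alpha_j^2\|\bar\zeta_j\|_2^2\lesssim\mathbb E\sum_aa^2\pi_a\ln(1/\pi_a)\lesssim\ln N\;\mathbb E\alpha_j^2+1/N.$$

By Cauchy–Schwarz and Eq. (6), this part contributes at most $C\sqrt{S\ln N+1}$ to Eq. (9).

*The part $\zeta_j'$.* The vector $\alpha_j\zeta_j'$ is $\mathcal P_{j+1}$-measurable and has mean zero given $\mathcal P_j$. So this part contributes

$$\mathbb E\Big\langle g,\sum_j\alpha_j\zeta_j'\Big\rangle\le\mathbb E\Big|\sum_j\alpha_j\zeta'_j\Big|_v.$$

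Let $S_j=\sum_{l\le j}\alpha_l^2$. For $m\in\mathbb Z$, let $U_m$ be the sum of $\alpha_j\zeta'_j$ over those $j$ with $4^{m-1}<S_j\le4^m$. It vanishes unless $S_{N-1}>4^{m-1}$.

Condition on $\mathcal Q_j$ at the first $j$ with $S_j>4^{m-1}$. The coefficient of each $\zeta_l'$ in $U_m$ is $\mathcal Q_l$-measurable, and the squares of these coefficients sum to at most $4^m$. The exponential supermartingale then shows that $U_m$ is conditionally $C2^m$-subgaussian. By Eq. (7),

$$\sum_m\mathbb E|U_m|_v\lesssim\Gamma\sum_m2^m\,\mathbb P(S_{N-1}>4^{m-1})\le4\Gamma\,\mathbb E\sqrt{S_{N-1}}\le4\Gamma\sqrt S.$$

Altogether $\Gamma S\lesssim\sqrt{S\ln N+1}+\Gamma\sqrt S$. Since $\Gamma\ge1$, the required bound on $S$ follows. ■

**Lemma 7** *Let $\rho_j=\psi(u)-\psi(u_j)-\langle g_j,u-u_j\rangle$. Then $\sum_{j<N}4^j\,\mathbb E\rho_j^2\lesssim\Gamma^2+\ln N$.*

**Proof:** Call a sequence $(f_j)$ *small* if $\sum_j4^j\mathbb Ef_j^2\lesssim\Gamma^2+\ln N$. Conditional expectations preserve smallness. So does passing to the tail sums $\sum_{l\ge j}f_l$, which at most doubles the weighted norm.

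By orthogonality of martingale increments,

$$R_j:=\mathbb E_j\langle g-g_j,u-u_j\rangle=\mathbb E_j\sum_{l\ge j}b_l.$$

Thus $(R_j)$ is small by Lemma 6, and $R_N=0$. For fixed $a$, apply $\mathbb E_j$ to the inequality $\psi(a)\ge\psi(u)+\langle g,a-u\rangle$ and use Jensen's inequality. This gives

$$\psi(a)\ge\psi(u_j)+\langle g_j,a-u_j\rangle-R_j\quad\text{for all }a\in\mathbb R^c.$$

Use this at level $j$ with $a=u_{j+1}$, and at level $j+1$ with $a=u_j$. We obtain

$$-R_j\le e_j:=\psi(u_{j+1})-\psi(u_j)-\langle g_j,u_{j+1}-u_j\rangle\le b_j+R_{j+1},$$

so $(e_j)$ is small.

Next let $e_j'=\langle g_{j+1}-g_j,u-u_{j+1}\rangle$. Conditioning on $\mathcal P_{j+1}$ and using Lemma 3 gives $4^j\mathbb E(e'_j)^2\lesssim\mathbb E\|g_{j+1}-g_j\|_2^2$. By Eq. (6), $(e'_j)$ is small. Finally, $\rho_j=\sum_{l\ge j}(e_l+e'_l)$. ■

### 3.4 Generalization bound

The lemmas combine to give our main result.

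**Theorem 8** *Let $2\le p\le\infty$ and $\bar X=(\mathbb E\|X\|_\infty^2)^{1/2}<\infty$. Let the cost $\phi$ dominate a loss $L$, and set*

$$\kappa=\begin{cases}c^{1/p}\,\min\{c,\ J(\bar p+\ln J)\}^{\frac12-\frac1p}&\text{if $\phi$ is $(p,\Lambda)$-Lipschitz,}\\[2pt] c^{1/p}\sqrt{\bar p}+\sqrt{\ln J}&\text{if $\phi$ is $(p,\Lambda)$-clipped convex.}\end{cases}$$

*Then the expected gap is at most $C\kappa\Lambda M\bar X\sqrt{\ln(ed)/n}$. For $0<\delta<1$, with probability at least $1-\delta$, every $W$ with $\|W\|\le M$ satisfies*

$$\mathbb EL(Y,W^\top X)\le\hat{\mathbb E}_n\phi(Y,W^\top X)+C\kappa\Lambda M\bar X\sqrt{\frac{\ln(ed)}n}+\sqrt{\frac{\ln(1/\delta)}{2n}}.$$

**Proof:** The second claim follows from the first by McDiarmid's inequality. For the first, symmetrize and fix the sample. In the convex case, remove $\chi$ by scalar contraction [Ledoux and Talagrand, 1991] and read $\psi$ for $\phi$ below. Examples with $X_i=0$ contribute nothing and may be dropped.

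Put $x_i=X_i/\|X_i\|_\infty$, $\lambda_i=\Lambda M\|X_i\|_\infty$ and $F_i(V)=\phi(Y_i,MV^\top X_i)$. Then $F_i$ is a function of $V^\top x_i$ that is $\lambda_i$-Lipschitz in $\ell_p$. Since $\mathbb E\|\lambda\|_2\le\Lambda M\bar X\sqrt n$, it suffices to prove, for independent signs $\varepsilon_i$, that

$$\mathbb E\sup_{V\in\mathcal B}\sum_i\varepsilon_iF_i(V)\lesssim\kappa\sqrt D\,\|\lambda\|_2.\tag{10}$$

*Discretization.* We have $|F_i(V)-F_i(V')|\le\lambda_i\|V-V'\|$, and for $t\le1$ the ball $\mathcal B$ has a $t$-net of size at most $(3/t)^{cd}$. By Dudley's chaining bound, replacing $\mathcal B$ by such a net with $t=1/(cd)$ changes the left side of Eq. (10) by at most

$$C\|\lambda\|_2\int_0^{1/(cd)}\sqrt{cd\ln(3/t)}\,dt\lesssim\|\lambda\|_2.$$

Let $\varepsilon_i=\operatorname{sign}\xi_i$ with $\xi$ standard Gaussian, and let $W$ be a maximizer over the net, chosen as a function of $\varepsilon$. Then $H(W)\le\min\{n,\,cd\ln(3cd)\}\le4^N$ for $N=\lceil2J\rceil$. Moreover,

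$$\mathbb E\sum_i\varepsilon_iF_i(W)=\sqrt{\pi/2}\;\mathbb E\sum_i\xi_iF_i(W).$$

It remains to satisfy Eq. (4) with $\Sigma\lesssim\kappa\|\lambda\|_2$.

*Lipschitz costs.* The choice $A_{j,i}=\lambda_i^2I$, $\rho_{j,i}=0$ gives $\Sigma=\sqrt c\,\|\lambda\|_2$, which corresponds to the first term of the minimum.

For the second term, put $q=\bar p$, $Q=J(q+\ln J)$, $r=q+\ln Q$ and $k=c/Q$. Hölder interpolation between $\ell_2$ and $\ell_r$, followed by the weighted AM–GM inequality, gives

$$\|a\|_p\le\|a\|_q\le k^{\frac1q-\frac12}\|a\|_2+k^{\frac1q-\frac1r}\|a\|_r.$$

So Eq. (4) holds with

$$A_{j,i}=\lambda_i^2k^{\frac2q-1}I,\qquad \rho_{j,i}=\lambda_ik^{\frac1q-\frac1r}\|(W-W_j)^\top x_i\|_r.$$

By Lemma 3 and Eq. (1),

$$\Sigma^2\lesssim\|\lambda\|_2^2\;c^{2/q}Q^{-2/q}\big(Q+NrQ^{2/r}\big).$$

Now $Q^{2/r}\le e^2$, and $Nr\lesssim Q$ because $r\le2(q+\ln J)$. Hence $\Sigma^2\lesssim\|\lambda\|_2^2c^{2/q}Q^{1-2/q}\lesssim\|\lambda\|_2^2c^{2/p}Q^{1-2/p}$.

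*Convex costs.* Apply Section 3.3 to $F_i/\lambda_i$ at $x_i$, for each $i$, with the same partitions. If $V,V'$ share a cell of $\mathcal P_j$, then

$$\big(F_i(V)-F_i(V')\big)/\lambda_i=\langle g_j,(V-V')^\top x_i\rangle+\rho_j(V)-\rho_j(V').$$

So Eq. (4) holds with $A_{j,i}=\lambda_i^2A_j$ and $\rho_{j,i}=\lambda_i\rho_j$. Lemmas 5 and 7 give $\Sigma^2\lesssim\|\lambda\|_2^2(\Gamma^2+\ln J)$. ■

The cost $\phi_{\rm avg}$ is $(2,c^{-1/2})$-Lipschitz, so Theorem 8 contains the theorem of Vatashsky and Crammer. Applying it to $\phi_{\max}$ bounds the classification error in terms of the same hinges.

**Corollary 9** *Suppose that each label in $\{-1,1\}^c$ has exactly one positive entry. With probability at least $1-\delta$, for all $\|W\|\le M$, the error probability of the rule $\arg\max_sw_s^\top X$ is at most*

$$\hat{\mathbb E}_n\phi_{\max}(Y,W^\top X)+CM\bar X\sqrt{\frac{\ln(ed)\,\ln(cJ)}n}+\sqrt{\frac{\ln(1/\delta)}{2n}}.$$

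## 4 Lower Bounds

In this section $M=\Lambda=1$, the inputs lie in $[-1,1]^d$, and we assume

$$c\le d,\qquad n\ge(cD)^2.\tag{11}$$

We divide the classes into $T$ groups and let each group act at its own resolution. The features come from the following result, which is also stated as Theorem 1.2 in [Guédon *et al.*, 2019].

**Theorem 10** *[Litvak et al., 2005] If $d'\ge Cm$, there is a matrix $U\in\{-1,1\}^{m\times d'}$ such that every $v\in\mathbb R^m$ equals $Uw$ for some $w$ with*

$$\|w\|_1\le C\max\big\{\|v\|_\infty,\ \|v\|_2/\sqrt{\ln(ed'/m)}\big\}.$$

Let $\nu=\min\{n,d\}$, so that $c\le\nu$. Suppose for now that $\nu$ exceeds a large absolute constant $\nu_0$; then $J\asymp\ln\nu$. Fix an integer $T$ with $1\le T\le\min\{c,\frac18\log_{256}\nu\}$, and put

$$K=\big\lfloor\min\{2^p,c/T\}^{1/8}\big\rfloor,\qquad k=\lfloor c/(TK)\rfloor,\qquad m_j=256^jK\lceil D\rceil.$$

Consider words of length $k$ over the alphabet $\{\pm e_1,\dots,\pm e_K\}$, viewed as vectors in $\mathbb R^{kK}$. A Hamming ball of radius $k/4$ contains at most $2^{0.82k}(2K-1)^{k/4}$ words. Greedy packing therefore gives at least $(2K)^{0.18k}$ words at mutual Hamming distance at least $k/4$. So there is an integer $B\gtrsim k\ln(2K)$, with $1\le B\le kK$, and there are words $z(\beta)$, $\beta\in\{-1,1\}^B$, such that

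$$\|z(\beta)-z(\beta')\|_p\ge\tfrac12k^{1/p},\qquad\langle z(\beta),z(\beta')\rangle\le\tfrac34k\qquad(\beta\ne\beta').\tag{12}$$

Since $m_T\le2D\nu^{1/4}$, we have $m_TB\le n$ and $\lfloor d/T\rfloor\ge m_T\sqrt d$.

**Lemma 11** *There are $m_T$ inputs, a partition of them into $m_j$ equal cells for each $j=1,\dots,T$, and amplitudes $a_j=16^{-j}a_0$ with $a_0\asymp\sqrt{D/(Tkm_0)}$, with the following property. For any maps $\beta_j$ from the inputs to $\{-1,1\}^B$ that are constant on the cells of level $j$, some $W\in\mathcal B$ satisfies*

$$W^\top x=\big(a_1z(\beta_1(x)),\dots,a_Tz(\beta_T(x)),0,\dots,0\big)\quad\text{for every input }x.$$

**Proof:** Give level $j$ its own $\lfloor d/T\rfloor$ features. They are constant on its cells, with values from Theorem 10 for $m=m_j$. The $kK$ classes of group $j$ use only these features. Their target vectors in $\mathbb R^{m_j}$ have entries bounded by $a_j$ and total squared length $km_ja_j^2$. Since $m_j\ge KD$,

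$$\|W\|^2\lesssim\sum_{j=1}^T\big(kKa_j^2+km_ja_j^2/D\big)\le2Tkm_0a_0^2/D.$$

A small enough constant in $a_0$ gives $\|W\|\le1$. ■

Write $\Delta_j=a_jk^{1/p}$ for $j\ge1$. Then $\Delta_1\le\|W^\top x\|_2\le1$. Since $k^{1/p}\gtrsim(c/T)^{1/p}$,

$$\sum_{j=1}^T\Delta_j\sqrt{\frac{m_jB}n}\asymp k^{1/p}\sqrt{\frac{TDB}{kn}}\gtrsim c^{1/p}\,T^{\frac12-\frac1p}\sqrt{\min\{p,\ln(2c/T)\}}\,\sqrt{\frac Dn}.\tag{13}$$

**Theorem 12** *Assume Eq. (11) and let $T_*=\min\{c,J\}$. The following hold with at most $2^c$ labels.*

*(a) There is a $(p,1)$-Lipschitz cost such that every learning algorithm, which may return any function $\hat f$ with values in $\mathbb R^c$, satisfies for some distribution*

$$\mathbb E\phi(Y,\hat f(X))-\min_{W\in\mathcal B}\mathbb E\phi(Y,W^\top X)\gtrsim c^{1/p}\,T_*^{\frac12-\frac1p}\sqrt{\min\{p,\ln(2c/T_*)\}}\,\sqrt{\frac Dn}.$$

*Here the first expectation includes the sample. The same lower bound holds for the expected gap.*

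*(b) For some $(p,1)$-clipped convex cost and some distribution, the expected gap is $\gtrsim c^{1/p}\sqrt{\bar pD/n}$.*

**Proof:** The expected excess cost of empirical minimization over $\mathcal B$ is at most the expected gap. So the last claim of (a) follows from the first. Assume first that $\nu>\nu_0$.

*The cost for (a).* Take the largest allowed $T$, so that $T\asymp T_*$ and $T\le T_*$. For a sequence $\omega=(\beta_1,\dots,\beta_j)$ with $1\le j\le T$, put

$$u_\omega=(a_1z(\beta_1),\dots,a_jz(\beta_j),0,\dots,0),\qquad \psi_\omega(u)=\min\Big\{\frac{\Delta_j}{10},\ \Big(\frac{\Delta_j}5-\|u-u_\omega\|_p\Big)_+\Big\}.$$

By Eq. (12), the closed $\ell_p$ balls of radius $\Delta_j/5$ around the centers of level $j$ are disjoint. If $\omega'$ extends $\omega$ by one term, its ball lies within distance $\frac65\Delta_{j+1}<\Delta_j/10$ of $u_\omega$. Hence the closed shells $\{\Delta_j/10\le\|u-u_\omega\|_p\le\Delta_j/5\}$, over all levels, are pairwise disjoint. Near any point at most one $\psi_\omega$ is nonconstant, so every signed sum of these functions is $1$-Lipschitz in $\ell_p$.

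For $b\in\{1,\dots,B\}$, let $h_{j,b}=\sum_\omega\beta_{j,b}\,\psi_\omega$, where the sum is over sequences of length $j$. Then $|h_{j,b}|\le\Delta_j/10$, and $h_{j,b}(u_\omega)=\beta_{j,b}\Delta_j/10$ for every $\omega$ of length $T$. The labels are the pairs $(b,\sigma)$ with $\sigma\in\{-1,1\}^T$. There are $B2^T\le2^{BT}\le2^c$ of them. Define

$$\phi((b,\sigma),u)=\frac12-\sum_{j=1}^T\sigma_jh_{j,b}(u).$$

This cost takes values in $[0,1]$ and is $(p,1)$-Lipschitz.

*The distribution for (a).* Draw the maps $\beta_j$ of Lemma 11 uniformly and independently. Let $X$ and $b$ be uniform and independent. Given these, let the $\sigma_j$ be independent with means $\delta_j\beta_{j,b}(X)$, where $\delta_j=\frac14\sqrt{m_jB/n}\le\frac14$. Relative to the model of Lemma 11, the excess cost of $\hat f$ is

$$\sum_j\delta_j\Big(\frac{\Delta_j}{10}-\mathbb E\,\beta_{j,b}(X)\,h_{j,b}(\hat f(X))\Big).$$

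Fix $j$, $b$ and an input $x$, and condition on all bits other than $\beta_{j,b}(x)$. The two possible laws of the sample have relative entropy at most $4\delta_j^2n/(m_jB)=1/4$. By Pinsker's inequality their total variation distance is less than $1/2$. Therefore $\mathbb E\,\beta_{j,b}(x)h_{j,b}(\hat f(x))\le\Delta_j/20$. The average excess cost is thus at least $\sum_j\delta_j\Delta_j/20$, and Eq. (13) proves (a).

*Part (b).* Take $T=1$, labels $b\in\{1,\dots,B\}$, and

$$\psi(b,u)=k^{\frac1p-1}\max_{\beta:\,\beta_b=1}\big(\langle z(\beta),u\rangle-\tfrac34a_1k\big)_+,\qquad\phi=\min\{1,\psi\}.$$

The function $\psi(b,\cdot)$ is convex and $1$-Lipschitz in $\ell_p$. By Eq. (12), $\phi(b,a_1z(\beta))$ equals $\Delta_1/4$ if $\beta_b=1$, and zero otherwise.

Let $X$ and $b$ be uniform and independent. Each pair of a cell and a label has probability $\pi=1/(m_1B)\in[1/n,1/2]$. Given the sample, set the corresponding bit to $1$ exactly when the empirical frequency $\hat\pi$ of the pair is below $\pi$. Lemma 11 realizes this choice. The second and fourth binomial moments give $\mathbb E(\pi-\hat\pi)_+\gtrsim\sqrt{\pi/n}$. So the expected gap is $\gtrsim\Delta_1\sqrt{m_1B/n}$, and Eq. (13) proves (b).

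*Small $\nu$.* If $\nu\le\nu_0$, then Eq. (11) bounds $c$ and $d$ by constants, and both claims ask only for order $n^{-1/2}$. Use the constant input $e_1$, a label $y\in\{-1,1\}$ of mean $\pm1/(4\sqrt n)$, and the cost $(1-yu_1)/2$ clipped to $[0,1]$. The two-point argument of (a) applies, and this cost is clipped convex. ■

Under Eq. (11), Theorems 8 and 12 agree up to absolute constants for Lipschitz costs in three cases: when $p=2$, when $c\le J$, and when both $c\ge J^2$ and $p\ge\ln J$. In all other cases they differ by a factor of order at most $(\ln J)^{1/2-1/p}$. For clipped convex costs they agree for every $p$ once $c\ge J$, because $c^{2/p}\bar p\gtrsim\ln c$.

## 5 Conclusions and Future Work

This work describes the generalization of individually sparse models for costs that are Lipschitz in any $\ell_p$, $p\ge2$. Under Eq. (11), the rate $\sqrt{c\ln d/n}$ is optimal for $c\le J$, even for $\ell_\infty$-Lipschitz costs and arbitrary learners. With more classes and large samples, the factor $\sqrt c$ falls to $c^{1/p}$, or to $\sqrt{\ln c}$ for $p=\infty$, while the exponent of $\ln d$ rises to $1-1/p$. Convexity prevents this rise. For $c\ge J$, the classification error obeys a bound with complexity term of order $M\bar X\sqrt{\ln c\,\ln d/n}$.

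Two questions remain. We do not know whether the factor $(\ln J)^{1/2-1/p}$ is needed for Lipschitz costs with fixed $p>2$. We also do not know whether the term $\sqrt{\ln J}$ is needed for convex costs with very few classes. In addition, our lower bounds concern the worst cost in each family, and a particular cost such as the log loss may admit a smaller bound.
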